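# When Random Projection Amplifies Privacy: A Nearly Tight Analysis of Dynamically Private Projected SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The D2P2-SGD optimizer of Jiang et al. (2025) normalizes per-sample gradients, projects their average to $p$ random directions, adds decaying noise, and projects back. Its privacy is accounted for as in ordinary DPSGD: a step with sampling rate $q$ and noise multiplier $\sigma$ costs order $q^2/\sigma^2$. We ask whether the projection, which is never published, changes the true cost. For unit-normalized gradients, Poisson batches of expected size $B$, and at least logarithmic $\sigma$, we prove that the worst-case cost is

$$
\frac{q^2}{\sigma\sqrt{\sigma^2+B/p}}
$$

up to logarithmic factors. The upper bound holds for every loss, dataset and model dimension, with all iterates released. A linear loss in two dimensions attains it. Below $\sigma=\sqrt{B/p}$, the privacy parameter of a long run therefore scales as $\sigma^{-1/2}$ instead of $\sigma^{-1}$. The improvement disappears if the projection is published (for $p\ge2$) or omitted, if clipped gradients may vanish, or, in high dimension, if batches have a fixed size.

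## 1 Introduction

Differentially private SGD (DPSGD) draws a mini-batch, clips each gradient, and adds Gaussian noise (Bassily et al., 2014; Abadi et al., 2016). Its accountant credits sampling for the chance that the protected record is absent. It gives no credit for the fluctuation caused by sampling the *other* records. In the worst case none is deserved, because the protected gradient can be orthogonal to all the others.

Jiang et al. (2025) proposed D2P2-SGD, which combines gradient normalization, a fresh Gaussian projection, and noise whose variance decays as $1/k$. They suggest that these components amplify privacy jointly. Their analysis, however, treats the projection as post-processing, and their privacy bound does not depend on its dimension.

**Related Works.** Blocki et al. (2012) showed that a secret Gaussian projection can itself be private. Lev et al. (2025) sharpened the analysis of such sketches, using a lower bound on the smallest singular value of the data matrix.

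The closest work is Hu et al. (2026), who study multiplication by a secret Wishart matrix. Their noise-free bound for vectors assumes that neighboring *aggregates* are well-aligned unit vectors, and it grows with the model dimension. Their noisy mechanisms add noise in the ambient space. Wang and Tang (2026) prove intrinsic privacy for a single random direction when neighboring gradients have small relative discrepancy. Neither condition holds for all mini-batches, since even unit gradients can cancel.

Gupta et al. (2025) show that random-direction estimators are not private on their own, and ask whether they can amplify additive noise. The noise of mini-batch sampling has been studied empirically (Hyland and Tople, 2019), and sharper accounting is available for individual datasets (Thudi et al., 2024). To our knowledge, no earlier result improves the worst-case order of the accountant for the D2P2-SGD update. This leaves the question:

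> *Do normalization, sampling and a secret projection together provide more privacy than the Gaussian accountant certifies, and how much?*

**Contributions.**

1. We prove a dimension-free guarantee that improves the per-step cost by a factor $\sqrt{1+B/(p\sigma^2)}$, up to logarithms. It needs no smoothness, convexity, alignment or spectral assumption.
2. We prove a lower bound that matches it up to logarithms, for every projection dimension and every admissible noise schedule.
3. We show that each ingredient is necessary for the improvement.

**Table 1: Privacy cost of one step with unit-normalized gradients, up to logarithms.**

| Analysis | Cost | Type |
|---|---|---|
| Abadi et al. (2016), as applied by Jiang et al. (2025) | $q^2/\sigma^2$ | Upper bound |
| **Theorems 1 and 2** | $q^2/(\sigma\sqrt{\sigma^2+B/p})$ | Upper and lower bounds |
| **Theorem 3** (one ingredient removed) | $q^2/\sigma^2$ | Lower bound |

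## 2 Problem Formulation and Preliminaries

A dataset has $n\ge8$ records, and $f(x,s)$ is the loss of $x\in\mathbb R^d$ on record $s$. Neighboring datasets differ by replacing one record. The automatic clipping of Bu et al. (2023) is

$$
u(x,s)=\frac{\nabla f(x,s)}{|\nabla f(x,s)|+\gamma},\qquad \gamma\ge0 .
$$

When $\gamma=0$, we interpret $0/0$ as a fixed unit vector.

**Definition 1** (Dwork et al., 2006). An algorithm is $(\varepsilon,\delta)$-differentially private if its output laws $P,P'$ on any two neighboring datasets satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.

We write $|\cdot|$ for the Euclidean norm, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\ell=\ln n$.

## 3 Algorithm and Main Results

### 3.1 Algorithmic Framework

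We analyze the update of Jiang et al. with Poisson sampling, the default of the Opacus library on which their implementation is built. Their pseudocode uses batches of fixed size, which Theorem 3 treats.

**Algorithm 1: D2P2-SGD with Poisson sampling.** Fix $x_1$, a step size $\alpha>0$, and $q=B/n\le1/4$. For $k=1,\dots,K$:

1. Include each record in $\mathcal B_k$ independently with probability $q$.
2. Set $g_k=B^{-1}\sum_{s\in\mathcal B_k}u(x_k,s)$.
3. Draw $A_k\in\mathbb R^{d\times p}$ with independent $\mathcal N(0,1)$ entries, and $\epsilon_k\sim\mathcal N(0,(\sigma_k/B)^2I_p)$.
4. Set $\tilde g_k=A_k(p^{-1/2}A_k^\top g_k+\epsilon_k)$ and $x_{k+1}=x_k-\alpha\tilde g_k$.

Release all the iterates.

Dropping the index, one step is equivalent to releasing $Y=B\sqrt p\,\tilde g$, where

$$
Y=Az,\qquad z=A^\top V+\tau\xi,\qquad \tau=\sigma\sqrt p. \tag{1}
$$

Here $V$ is the sum of the clipped gradients in the batch and $\xi\sim\mathcal N(0,I_p)$.

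### 3.2 Main Results

Proofs are given in the appendix.

**Assumption 1.** There is $\kappa\in(0,1]$ such that $|u(x,s)|^2\ge\kappa$ for all $x$ and $s$.

For $\gamma=0$ this holds for **every loss**, and we take $\kappa=1$. For $\gamma>0$ it restricts the loss. For example, least absolute deviation regression with an intercept, with the convention $\operatorname{sign}(0)=1$, has $\kappa=(1+\gamma)^{-2}$.

Define

$$
\rho=\sum_{k=1}^K\frac{q^2}{\sigma_k\sqrt{\sigma_k^2+\kappa B/p}},\qquad
\rho_G=\sum_{k=1}^K\frac{q^2}{\sigma_k^2},\qquad
\sigma_*=\min_k\sigma_k .
$$

The Gaussian accountant gives $\varepsilon=\tilde O(\rho_G+\sqrt{\rho_G})$.

**Theorem 1 (Privacy).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put $L=\ln(nK/\delta)$. There are absolute constants $C_0,C$ such that, if $\sigma_*\ge C_0L$, then for all $d,p\ge1$ Algorithm 1 is $(\varepsilon,\delta)$-differentially private with*

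$$
\varepsilon=C\left(L^7\rho+L^4\sqrt\rho+L^2q/\sigma_*\right).
$$

The intuition is as follows. An observer who knows $A$ has $p$ linear measurements of $V$, each with noise $\tau$. Hiding $A$ raises the noise in $p-1$ of them to about $\sqrt{\tau^2+|V|^2}$. One accurate measurement survives: we have $Y\cdot V=|z|^2-\tau z\cdot\xi$, and in high dimension $|Y|$ reveals $|z|$. The sampling fluctuation of the other records can mask this single measurement.

The main remaining leakage comes from batches with $|V|\lesssim\tau$. Assumption 1 limits their probability to $O(\tau/\sqrt{\kappa B})$, which is the improvement factor.

All three terms of Theorem 1 are necessary.

**Theorem 2 (Tightness).** *Let $d\ge2$, $p\ge1$ and $\sigma_*\ge1$. Take $\kappa=1$ if $\gamma=0$, and any $\kappa\in(0,1)$ otherwise. There is a linear loss satisfying Assumption 1 for which $(\varepsilon,\delta)$-differential privacy of Algorithm 1, with*

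$$
\delta\le c\min\left\{\rho/\ell^2,\ q/\sqrt{\sigma_*^2+\kappa B/p}\right\},
$$

*requires $\varepsilon\ge c\,\ell^{-2}(\rho+\sqrt\rho+q/\sigma_*)$.*

**Corollary 1 (Dynamic noise).** *Let $\sigma_k=\sigma_1/\sqrt k$, with $\sigma_K\le\sqrt{\kappa B/p}\le K\sigma_K$ and $\rho\le1$. Under the conditions of Theorems 1 and 2, the worst-case privacy parameter is*

$$
\varepsilon=\tilde\Theta\left(\frac{qK^{3/4}}{\sqrt{\sigma_1}}\Big(\frac p{\kappa B}\Big)^{1/4}\right).
$$

For the same schedule, the Gaussian accountant has $\sqrt{\rho_G}=\Theta(qK/\sigma_1)$.

**Theorem 3 (Necessity of each ingredient).** *Let $d\ge2$ and $1\le\sigma_k\le\sqrt{B/p}$ for all $k$. Start from Algorithm 1 with $\gamma=0$ and make any one of these changes:*

- *(a) publish the matrices $A_k$, where $2\le p\le d$;*
- *(b) omit the projection and use $\tilde g_k=g_k+\mathcal N(0,(\sigma_k/B)^2I_d)$;*
- *(c) take $\gamma>0$ without Assumption 1;*
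- *(d) use independent uniform batches of exactly $B\ge8$ records, with $d$ sufficiently large.*

*Then, for some linear loss, $(\varepsilon,\delta)$-differential privacy with $\delta\le c\min\{1,\rho_G\}$ requires $\varepsilon\ge c(\rho_G+\sqrt{\rho_G})$.*

## 4 Impact of Parameters

The following observations are consequences of the theorems. We report no experiments.

**Impact of $\sigma$.** Let $q\le\varepsilon\le1$, and let the noise decay to $\sigma_*=CL^2$. Theorem 1 permits $K\le c\,\varepsilon^2q^{-2}L^{-6}\sqrt{\kappa B/p}$ iterations. Under the $1/k$ variance schedule, the Gaussian accountant permits $\tilde O(\varepsilon^2q^{-2})$.

**Impact of $B$.** For fixed $n$ and fixed noise multipliers below $\sqrt{\kappa B/p}$, the leading term $\sqrt\rho$ grows as $B^{3/4}$ instead of $B$. By Theorem 3(d), Poisson and fixed-size sampling differ here by a polynomial factor.

**Impact of $p$.** At constant $\sigma$, the leading term grows as $p^{1/4}$ until $p$ reaches $\kappa B/\sigma^2$. Beyond that threshold, its order is independent of $p$.

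**Limitation.** The logarithms are not optimized, and a gain requires $p\ll B$. We claim no numerical improvement at the settings tested by Jiang et al. The lower bounds concern the whole trajectory, and the last iterate alone may be more private. Finally, the minimax utility rates do not change. In the amplified regime the update variance is already dominated by sampling and projection, and our result determines how much privacy that variance buys.

## 5 Conclusions and Broader Impacts

Normalization, Poisson sampling and a secret projection jointly change the worst-case order of the privacy loss, and we have determined the new order up to logarithms. An implementation that relies on this guarantee must protect its projection seeds and batches as carefully as its noise. A numerically tight accountant remains open.

## A Appendix

### A.1 Additional Related Works

Nasr et al. (2021) demonstrate the tightness of the DPSGD accountant, and Dörmann et al. (2021) discuss the sampling noise it leaves uncredited.

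Several of our tools are borrowed. Bounding a divergence by Fisher information along a path is classical, and Pierquin et al. (2026) use it for privacy amplification. Lemma 1 is a Kolmogorov–Rogozin inequality, proved by the Fourier method of Esseen (1968). Lemma 4 uses Poisson summation as in the smoothing arguments of Micciancio and Regev (2007). Splitting a random variable into a revealed and a hidden part is known in statistics as data fission (Leiner et al., 2025).

### A.2 Auxiliary lemmas

**Lemma 1.** *Let $X=x_0+\sum_i(N_i-q_i)x_i+Z$. Here the $N_i\sim\mathrm{Bernoulli}(q_i)$ are independent, and $Z$ is an independent centered Gaussian vector, possibly zero. If $|x_i|\le t$ for all $i\ge1$, then $\mathbb P(|X|\le t)\le Ct/\|X\|_2$.*

*Proof.* By the central limit theorem, $Z$ is a weak limit of Bernoulli sums with vanishing steps and the same covariance. We may therefore assume $Z=0$, at the cost of doubling $t$. Discard the terms with $x_i=0$, and put $\Delta^2=\sum_iq_i(1-q_i)|x_i|^2$.

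Write $e^{-|x|^2/2t^2}$ as the characteristic function of $U/t$, with $U$ standard Gaussian. Since $|\mathbb Ee^{\mathrm i\theta N_i}|\le e^{-q_i(1-q_i)(1-\cos\theta)}$, every $x$ satisfies

$$
\begin{aligned}
\mathbb P(|X-x|\le t)&\le \sqrt e\,\mathbb E\exp\Big(-\sum_iq_i(1-q_i)\big(1-\cos(U\cdot x_i/t)\big)\Big)\\
&\le\sqrt e\max_i\mathbb E\exp\Big(-\frac{\Delta^2}{|x_i|^2}\big(1-\cos(U\cdot x_i/t)\big)\Big)\le \frac{Ct}\Delta .
\end{aligned}\tag{2}
$$

The second step is Jensen's inequality. The last holds because $U\cdot x_i/t$ modulo $2\pi$ has density at most $Ct/|x_i|$. This proves the lemma when $|x_0|\le4\max\{t,\Delta\}$.

Otherwise $\|X\|_2\le2|x_0|$, and $|X|\le t$ forces $|X-x_0|\ge3|x_0|/4$. If $\Delta\le t$, Chebyshev's inequality suffices. If $\Delta>t$, split the terms into two groups, each of variance at least $\Delta^2/4$. One centered group sum must have norm at least $3|x_0|/8$. Applying Chebyshev's inequality to that group and (2) to the other gives $C(\Delta^2/|x_0|^2)(t/\Delta)\le Ct/|x_0|$. ∎

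**Lemma 2.** *Let $p\ge2$, and let $Z\in\mathbb R^{d\times p}$ have independent Gaussian entries with a common variance and arbitrary means. Let $X$ have finitely many coordinates $X_j=x_j^\top ZZ^\top x_j'+c_j$, with $x_j,x_j',c_j$ deterministic. Then $\mathbb P(|X|\le t)\le Ct/\|X\|_2$ for all $t>0$.*

*Proof.* For a nonconstant coordinate, rescale so that $|x_j|=|x_j'|$. Then

$$
4x_j^\top ZZ^\top x_j'=|Z^\top(x_j+x_j')|^2-|Z^\top(x_j-x_j')|^2
$$

is a difference of independent scaled noncentral $\chi^2_p$ variables. These have log-concave densities for $p\ge2$ (Finner and Roters, 1997), so $X_j$ is log-concave. Every real log-concave variable satisfies $\mathbb P(|X_j|\le a\|X_j\|_2)\le Ca$ (Carbery and Wright, 2001), and so does a nonzero constant.

Give index $j$ the weight $\|X_j\|_2^2/\|X\|_2^2$. If $|X|\le a\|X\|_2$, the indices with $|X_j|\le\sqrt2a\|X_j\|_2$ have total weight at least $1/2$. Markov's inequality completes the proof. ∎

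**Lemma 3.** *If $G\ge0$ and $\mathbb P(G\le t)\le at$ for all $t\ge t_0$, then for all $t\ge t_0$,*

$$
\mathbb E\min\{1,t/G\}\le at\big(1+\ln_+(1/(at))\big),\qquad \mathbb E\min\{1,t^2/G^2\}\le2at .
$$

*Proof.* The expectations are at most $\int_0^1\min\{1,at/x\}\,dx$ and $\int_0^1at\,x^{-1/2}dx$, respectively. ∎

The next lemma converts a derivative of the standard normal density $\phi$ into a finite difference.

**Lemma 4.** *For $0<\beta\le1$ there are functions $\Psi,\vartheta$ with*

$$
\Psi(x-\beta)-\Psi(x)=(\beta x-\vartheta(x))\phi(x),
$$

*such that $|\Psi(x)|\le C(1+\beta|x|)\phi(x)$ and $|\vartheta(x)|\le Ce^{-2\pi^2/\beta^2}$.*

*Proof.* Poisson summation gives

$$
\Theta(x):=\sum_{j\in\mathbb Z}\phi(x+j\beta)=\frac1\beta\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2/\beta^2}\cos(2\pi jx/\beta)\Big).
$$

Thus $\vartheta=-\beta\Theta'/\Theta$ is odd, is $\beta$-periodic, and has the stated bound. The odd function $\psi(x)=(\beta x-\vartheta(x))\phi(x)$ satisfies $\sum_{j\in\mathbb Z}\psi(x+j\beta)=0$.

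Set $\Psi(x)=\sum_{j\ge1}\psi(x+j\beta)$. It solves the difference equation and satisfies $\Psi(x)=\Psi(-x)-\psi(x)$. It remains to show $|\Psi(x)|\le C\phi(x)$ for $x\ge0$.

For $y\ge\beta$ we have $\beta y\phi(y)\le2(\phi(y-\beta)-\phi(y))$, so the terms without $\vartheta$ sum to at most $2\phi(x)$. The other terms are controlled by $\sum_{j\ge1}\phi(x+j\beta)\le C\phi(x)/\beta$ and $|\vartheta|\le C\beta$. ∎

### A.3 Proof for one iteration

**Proposition 1.** *Let $|u_1|,\dots,|u_n|\le1$, $\Sigma=q\sum_iu_iu_i^\top$ and $b=\operatorname{tr}\Sigma$. Let $P_v$ be the law of (1) when $V=v+\sum_iN_iu_i$, with independent $N_i\sim\mathrm{Bernoulli}(q)$. If $\sigma\ge\ell$, then*

$$
H^2(P_v,P_{v'})\le\frac{C\ell^7|v-v'|^2}{\sigma\sqrt{\sigma^2+b/p}} .
$$

*Proof.* Here "with high probability" means with probability at least $1-Cn^{-2}$. If $\|X\|_\ell\le a$, then $X$, and any given conditional expectation of $X$, has magnitude at most $e^2a$ with high probability.

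**Step 1: an enlarged observation.** Write $A=A'+A''$, where all entries of $A'$ and $A''$ are independent $\mathcal N(0,1/2)$. Draw independent $q_i\in\{q/2,1/2\}$ with $\mathbb P(q_i=1/2)=q/(1-q)$, and then draw $N_i\sim\mathrm{Bernoulli}(q_i)$. We have

$$
\mathbb Eq_i=q,\qquad \operatorname{Var}q_i=q(1-2q)/4\ge q/8,\qquad q_i(1-q_i)\ge q/4 . \tag{3}
$$

In particular, the law of $Y$ is unchanged. Put $\mathcal F=\sigma((q_i),A')$, $\mathcal A=\sigma((q_i),A',A'')$, $R=|z|$ and $\hat z=z/R$.

For $p=1$ let $w=A$, and for $p\ge2$ let $w=A\hat z$. We reveal $\mathcal O=\sigma(\mathcal F,z,w)$, which determines $Y$.

With all variables revealed, the score for $v$ is $A\xi/\tau$. The score of $\mathcal O$ is therefore

$$
S=\mathbb E[A\xi/\tau\mid\mathcal O].
$$

Differentiate the square root of the likelihood along the segment from $v$ to $v'$. Cauchy–Schwarz and data processing give

$$
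H^2(P_v,P_{v'})\le\tfrac14|v-v'|^2\sup\mathbb E(h\cdot S)^2,
$$

where the supremum is over all shifts and all unit vectors $h$.

Jensen's inequality gives $\mathbb E(h\cdot S)^2\le p/\tau^2$, which suffices when $b\le\tau^2$. From now on assume $b>\tau^2$. We must prove

$$
\mathbb E(h\cdot S)^2\le C\ell^7p/(\tau\sqrt b). \tag{4}
$$

**Step 2: the effect of sampling.** We claim that if $y$ is measurable with respect to both $\mathcal A$ and $\mathcal O$, then with high probability

$$
|\Sigma y\cdot S|\le C\ell\sqrt{y^\top\Sigma y}. \tag{5}
$$

Put $\beta_i=A^\top u_i/\tau$. If $0<|\beta_i|\le1$, apply Lemma 4 with $\beta=|\beta_i|$ and $x=\beta_i\cdot\xi/\beta$, and define

$$
\vartheta_i=\vartheta(x),\qquad \Gamma_i=\frac{(1-q_i)\Psi(x)+q_i\Psi(x-\beta)}{\phi(x)} .
$$

Otherwise put $\vartheta_i=\beta_i\cdot\xi$ and $\Gamma_i=0$. The difference equation gives $|\Gamma_i|\le C(1+|\beta_i\cdot\xi|)$.

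With $Z_i=q(N_i-q_i)/(q_i(1-q_i))$, we have

$$
\mathbb E[q\,\beta_i\cdot\xi\mid\mathcal A,z]=\mathbb E[Z_i\Gamma_i+q\vartheta_i\mid\mathcal A,z]. \tag{6}
$$

To verify this when $0<|\beta_i|\le1$, condition on $\mathcal A$, the other $N_j$, and the component of $\xi$ orthogonal to $\beta_i$. Then $z$ is a function of $x+N_i\beta$. For bounded $\varphi$, Lemma 4 gives

$$
\begin{aligned}
q^{-1}\mathbb E[Z_i\Gamma_i\varphi(x+N_i\beta)]
&=\int\Gamma_i(x)\phi(x)\big(\varphi(x+\beta)-\varphi(x)\big)\,dx\\
&=\mathbb E[(\beta x-\vartheta(x))\varphi(x+N_i\beta)].
\end{aligned}
$$

Normalize $y$ so that $c_i=u_i\cdot y$ satisfy $q\sum_ic_i^2\le1$. Applying (6) only to the indices with $|c_i|\le1$ yields $\Sigma y\cdot S=\mathbb E[M+M'\mid\mathcal O]$, where

$$
M=\sum_{|c_i|\le1}c_i\Gamma_iZ_i+q\sum_{|c_i|>1}c_i\,\beta_i\cdot\xi,\qquad M'=q\sum_{|c_i|\le1}c_i\vartheta_i .
$$

Given $\mathcal A$ and $\xi$, the $Z_i$ are independent and centered, with $|Z_i|\le4$ and variance at most $4q$. By Bernstein's inequality, the first sum in $M$ has conditional $L^\ell$ norm at most $C\ell\max_i|\Gamma_i|$. The second sum has magnitude at most $\max_i|\beta_i\cdot\xi|$. Since

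$$
\big\|\max_i|\beta_i\cdot\xi|\big\|_\ell\le n^{1/\ell}C\ell/\sigma\le C,
$$

we obtain $\|M\|_\ell\le C\ell$.

For $M'$, note that $|\beta_i|^2\le X/\sigma^2$ with $X\sim\chi_p^2/p$, and that $\mathbb Ee^{X/4}\le\sqrt2$. Using $4\pi^2\sigma^2/X+X/4\ge2\pi\sigma$,

$$
\mathbb E\vartheta_i^2\le C\,\mathbb Ee^{-4\pi^2\sigma^2/X}+\mathbb E[X\mathbf 1_{X>\sigma^2}]\le Ce^{-3\sigma}\le Cn^{-3}.
$$

Cauchy–Schwarz gives $\mathbb EM'^2\le Cn^{-2}$. Together these bounds prove (5).

**Step 3: the effect of secrecy.** Put $\varsigma^2=\tau^2+|V|^2/2$. We claim that

$$
S=\mathbb E[F\mid\mathcal O]+wD,\qquad \|D\|_r\le C\sqrt r/\tau\quad(r\ge2), \tag{7}
$$

where $D$ is a scalar and, for every $\mathcal F$-measurable $m$,

$$
\mathbb E\big[|\varsigma\,m\cdot F|^r\mid\mathcal F,N\big]^{1/r}\le C\big(\sqrt r\,|A'^\top m|+r\sqrt p\,|m|\big). \tag{8}
$$

For $p=1$, take $F=0$ and $D=\mathbb E[\xi/\tau\mid\mathcal O]$.

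For $p\ge2$, condition on $\mathcal F$ and $N=(N_i)$. Then $\zeta=(z-A'^\top V)/\varsigma$ is standard Gaussian, and Gaussian regression gives

$$
A''=\frac{V\zeta^\top}{2\varsigma}+\tilde A,\qquad \xi=\frac\tau\varsigma\zeta+\tilde\xi .
$$

The pairs formed by column $j$ of $\tilde A$ and entry $j$ of $\tilde\xi$ are i.i.d. centered Gaussian and independent of $\zeta$. Their cross-covariance is $-\tau V/(2\varsigma^2)$.

Let $\Pi=I_p-\hat z\hat z^\top$. Given also $z$, the pair $(\tilde A\Pi,\Pi\tilde\xi)$ is independent of $\tilde A\hat z$, and hence of $w$. Thus the last term in

$$
\frac{A\xi}\tau=\frac{A\zeta}\varsigma+w\,\frac{\hat z\cdot\tilde\xi}\tau+\frac{A\Pi\tilde\xi}\tau
$$

has conditional mean $-(p-1)V/(2\varsigma^2)$ given $(\mathcal O,N)$. This proves (7) with

$$
F=\frac{A\zeta}\varsigma-\frac{(p-1)V}{2\varsigma^2},\qquad D=\mathbb E[\hat z\cdot\tilde\xi/\tau\mid\mathcal O].
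$$

For (8), write

$$
\varsigma\,m\cdot F=m^\top A'\zeta+\Big(m^\top A''\zeta-\frac{p\,m\cdot V}{2\varsigma}\Big)+\frac{m\cdot V}{2\varsigma}.
$$

The first term is Gaussian. The second is a sum of $p$ independent centered products of Gaussians, each with subexponential norm at most $C|m|$. The third has magnitude at most $|m|$. This proves (8).

Lemma 1 gives $\mathbb P(|V|\le t)\le Ct/\sqrt b$ for $t\ge1$. Since $A'$ is independent of $V$, (8) and Lemma 3 imply

$$
\mathbb E(h\cdot F)^2\le Cp\,\mathbb E\varsigma^{-2}\le Cp/(\tau\sqrt b). \tag{9}
$$

**Step 4: bounding the remaining scalar.** We construct $G\ge0$ with the two properties

$$
|D|\,G\le C\ell^2\quad\text{with high probability}, \tag{10}
$$

$$
\mathbb P(G\le t)\le C\ell^3t/\sqrt b\quad\text{for all }t\ge\tau. \tag{11}
$$

For $p=1$, take $G=(A^\top\Sigma A)^{1/2}$. Then (5) with $y=A$ gives (10). Also $\mathbb P(G\le t)\le\sqrt e\det(I+\Sigma/t^2)^{-1/2}\le\sqrt e\,t/\sqrt b$, which gives (11).

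For $p\ge2$, we test (7) in a direction built from the prediction of $Y$ given $\mathcal F$. Define

$$
\nu^2=|\mathbb EV|^2+b,\qquad\lambda=p/\nu^2,\qquad Q=\Sigma(I+\lambda\Sigma)^{-1},
$$

$$
\bar V=\mathbb E[V\mid\mathcal F],\qquad W=\mathbb E[AA^\top\mid\mathcal F]=A'A'^\top+\tfrac p2I,
$$

$$
y=(I+\lambda\Sigma)^{-1}W\bar V,\qquad m=\Sigma y,\qquad T=|Q^{1/2}W\bar V|,\qquad G=\frac{|m\cdot Y|}{\sqrt p\,\nu T}.
$$

If $T=0$, then $m=0$, and ratios with denominator $T$ are set to zero. The identities $T^2=y^\top\Sigma y+\lambda|m|^2$ and $m=QW\bar V$ give

$$
y^\top\Sigma y\le T^2,\qquad \sqrt p\,|m|\le\nu T,\qquad |A^\top m|\le\|Q^{1/2}A\|_{\rm op}T. \tag{12}
$$

Chevet's inequality gives $\mathbb E\|Q^{1/2}A\|_{\rm op}\le\sqrt{\operatorname{tr}Q}+\sqrt{p\|Q\|_{\rm op}}\le2\nu$. By Gaussian concentration, both in $L^{2\ell}$ and with high probability,

$$
\|Q^{1/2}A\|_{\rm op}\le C\sqrt\ell\,\nu,\qquad \max_i|A^\top u_i|\le C\sqrt{p\ell}. \tag{13}
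$$

The bounds (12) and (13) also hold with $A'$ in place of $A$.

Given $V$, the ratio $R^2/(|V|^2+\tau^2)$ is $\chi_p^2$. Hence $\|R/\varsigma\|_{2\ell}\le C\sqrt{p\ell}$. The vector Bernstein inequality gives $|V-\mathbb EV|\le C(\sqrt{b\ell}+\ell)$ with high probability. As $\ell\le\tau\le\sqrt b\le\nu$, it follows that $R\le C\ell\sqrt p\,\nu$ with high probability.

Take the inner product of (7) with $Rm$ and use $Y=Rw$:

$$
(m\cdot Y)D=R\,m\cdot S-\mathbb E[R\,m\cdot F\mid\mathcal O].
$$

By (5) and (12), the first term has magnitude at most $C\ell^2\sqrt p\,\nu T$ with high probability. For the second, (8), (12) and (13) give

$$
\|R\,m\cdot F/T\|_\ell\le\|R/\varsigma\|_{2\ell}\,\|\varsigma\,m\cdot F/T\|_{2\ell}\le C\ell^{3/2}\sqrt p\,\nu .
$$

This proves (10).

**Step 5: proof of (11) for $p\ge2$.** We expose the randomness in four stages. Let $\mathcal F_0$ be trivial, $\mathcal F_1=\sigma(A')$, $\mathcal F_2=\mathcal F$ and $\mathcal F_3=\mathcal A$. Put

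$$
G_0=\sqrt b,\quad G_1=\frac{\mathbb E[T^2\mid A']^{1/2}}{\sqrt p\,\nu},\quad G_2=\frac T{\sqrt p\,\nu},\quad G_3=\frac{|m^\top AA^\top\bar V|}{\sqrt p\,\nu T},\quad G_4=G.
$$

First we check that

$$
\mathbb E[G_j^2\mid\mathcal F_{j-1}]\ge G_{j-1}^2/32,\qquad j=1,\dots,4. \tag{14}
$$

For $j=2$ this holds by definition. For $j=3,4$ it follows from Jensen's inequality, since $\mathbb E[m^\top AA^\top\bar V\mid\mathcal F]=T^2$ and $\mathbb E[Y\mid\mathcal A]=AA^\top\bar V$.

For $j=1$, note that for fixed $x$ the vector $Wx$ has mean $px$ and covariance $\frac p4(|x|^2I+xx^\top)$. The vector $\bar V$ is independent of $W$, and (3) gives $\mathbb E\bar V\bar V^\top\succeq\frac18(\mathbb EV\,\mathbb EV^\top+\Sigma)$. Therefore

$$
\mathbb ET^2\ge\frac18\Big(p^2\operatorname{tr}(Q\Sigma)+\frac{p\nu^2}4\operatorname{tr}Q\Big)\ge\frac{p\nu^2}{32}\operatorname{tr}\big(Q(I+\lambda\Sigma)\big)=\frac{p\nu^2b}{32}.
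$$

Next we apply an anti-concentration lemma at each stage, conditionally on $\mathcal F_{j-1}$.

- $G_1$ is a fixed multiple of the Frobenius norm of $Q^{1/2}W(\mathbb E\bar V\bar V^\top)^{1/2}$, so Lemma 2 applies with $Z=A'$.
- $G_2$ is the norm of an affine function of the independent two-valued variables $q_i$. Its steps are at most $|Q^{1/2}Wu_i|/(\sqrt p\,\nu)\le C\ell$ on the event (13) for $A'$, so Lemma 1 applies.
- $G_3$ is covered by Lemma 2 with $Z=A$, whose conditional mean is $A'$.
- $G_4$ is the absolute value of an affine function of the $N_i$ plus an independent Gaussian. Its steps are at most $|u_i^\top AA^\top m|/(\sqrt p\,\nu T)\le C\ell$ on the event (13) for $A$, so Lemma 1 applies.

For $t\ge\tau\ge\ell$, we use Lemma 1 with radius $Ct$. Together with (14), this gives

$$
\mathbb P(G_j\le t)\le Cn^{-2}+C\,\mathbb E\min\{1,t/G_{j-1}\}.
$$

Since $b\le n$, Lemma 3 and induction yield $\mathbb P(G_j\le t)\le C\ell^{j-1}t/\sqrt b$. The case $j=4$ is (11).

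**Step 6: conclusion.** With high probability, $(h\cdot w)^2\le|A^\top h|^2\le Cp\ell$. By (7) and (10), with high probability,

$$
D^2\le C\ell\tau^{-2}\min\{1,\ell^3\tau^2/G^2\}.
$$

The exceptional event contributes at most $Cp/(\tau^2n)$ to $\mathbb E[(h\cdot w)^2D^2]$, by Hölder's inequality and (7). Lemma 3 and (11) now give

$$
\mathbb E[(h\cdot w)^2D^2]\le C\ell^{13/2}p/(\tau\sqrt b).
$$

Combining this with (7) and (9) proves (4). ∎

### A.4 Proof for the privacy guarantee

*Proof of Theorem 1.* Fix two neighboring datasets and the history before a step. Apply Proposition 1 to the $n-1$ common clipped gradients and one zero vector, so that $b\ge\kappa B/2$. If the differing records have clipped gradients $u$ and $u'$, the two laws of this step are

$$
\mu=(1-q)P_0+qP_u,\qquad \mu'=(1-q)P_0+qP_{u'} .
$$

With $\beta=A^\top u/\tau$, we have

$$
\Lambda:=dP_u/dP_0=\mathbb E_0[e^{\beta\cdot\xi-|\beta|^2/2}\mid Y].
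$$

Define $\Lambda'$ likewise. The exponent has $L^{2L}$ norm at most $CL/\sigma$. Its exponential has $2L$-th moment at most $\mathbb Ee^{2L^2|\beta|^2}\le\sqrt2$ when $C_0$ is large. Using $|e^x-1|\le|x|\max\{1,e^x\}$, we get $\|\Lambda-1\|_L\le CL/\sigma$ under $P_0$.

Put $a=e^4CL/\sigma$, which is at most $1/2$ for large $C_0$. Let $\mathcal E=\{|\Lambda-1|\le a,\ |\Lambda'-1|\le a\}$. Markov's inequality gives $P_0(\mathcal E^c)\le2e^{-4L}$. By Cauchy–Schwarz,

$$
\mu(\mathcal E^c)\le\delta/(2K),\qquad|\mu(\mathcal E)-\mu'(\mathcal E)|\le qa/K .
$$

The truncated privacy loss $X=\mathbf 1_{\mathcal E}\ln(d\mu/d\mu')$ satisfies

$$
|X|\le2q|\Lambda-\Lambda'|\mathbf 1_{\mathcal E}\le4qa\le1/2.
$$

On $\mathcal E$ we have $(\Lambda-\Lambda')^2\le6(\sqrt\Lambda-\sqrt{\Lambda'})^2$ and $d\mu/dP_0\le2$. Hence $\mathbb E_\mu X^2\le Cq^2H^2(P_u,P_{u'})$. Moreover,

$$
\mathbb E_\mu X=\mathbb E_\mu[X+e^{-X}-1]+\mu(\mathcal E)-\mu'(\mathcal E)\le\mathbb E_\mu X^2+qa/K .
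$$

Now sum over the steps. By Proposition 1, along every history the conditional variances total at most $CL^7\rho$. The conditional means total at most $C(L^7\rho+qL/\sigma_*)$, and each increment is bounded by $CqL/\sigma_*$.

Freedman's inequality (1975) states that a martingale with increments bounded by $M$ and total conditional variance at most $\mathcal V$ exceeds $C(\sqrt{\mathcal Vt}+Mt)$ with probability at most $e^{-t}$. Take $t=\ln(2/\delta)\le L$. Then $\sum_kX_k\le\varepsilon$ except with probability $\delta/2$.

Truncation occurs at some step with probability at most $\delta/2$. The full privacy loss thus exceeds $\varepsilon$ with probability at most $\delta$, which implies Definition 1. ∎

### A.5 Proof for the lower bounds

We use $f(x,s)=s\cdot x$. The clipped gradients do not depend on $x$, so the steps are independent. Cauchy–Schwarz gives, for any statistic $\psi$,

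$$
H^2(\mu,\mu')\ge\frac{(\mathbb E_\mu\psi-\mathbb E_{\mu'}\psi)^2}{2(\mathbb E_\mu\psi^2+\mathbb E_{\mu'}\psi^2)} . \tag{15}
$$

Kairouz et al. (2015) show that every $(\varepsilon,\delta)$-indistinguishable pair of laws is a post-processing of the following mechanism: reveal a bit with probability $\delta$, and otherwise apply $\varepsilon$-randomized response. Hence the affinity $1-H^2/2$ of such a pair is at least $(1-\delta)/\cosh(\varepsilon/2)$. Affinities multiply over independent steps, so for $\delta\le1/2$,

$$
\tfrac12\sum_kH^2(\mu_k,\mu_k')\le\min\{\varepsilon,\varepsilon^2\}+2\delta . \tag{16}
$$

Finally, $J=|z|^2/(|V|^2+\tau^2)$ is $\chi_p^2$ and independent of $V$. Regressing row $j$ of $A$ on $z$ gives

$$
Y_j\mid(V,J)\sim\mathcal N\big(JV_j,\ J(\tau^2+|V|^2-V_j^2)\big). \tag{17}
$$

*Proof of Theorem 2.* Give the common records clipped gradients $\pm\sqrt\kappa\,e_1$, with the signs as balanced as possible. Give the last record $\theta e_2$ in one dataset and $-\theta e_2$ in the other, where $\theta=\max\{\sqrt\kappa,1/2\}$. Restrict the record space to these four records, so that Assumption 1 holds. For one step, put

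$$
\omega=\frac\tau{\sqrt{\tau^2+\kappa B}},\qquad \psi=\operatorname{sign}(Y_2)\mathbf 1\{|Y_2|\le\sqrt p\,\tau\}.
$$

Apart from at most one term of size at most $1\le\tau$, the coordinate $V_1$ is a difference of two i.i.d. variables of variance at most $\kappa B$. By Chebyshev's inequality, $3/4$ of their mass lies in at most $C/\omega$ disjoint intervals of length $\tau$. By Cauchy–Schwarz, they land in the same interval with probability at least $c\omega$. Thus $\mathbb P(|V_1|\le2\tau)\ge c\omega$.

Under the first dataset, (17) shows that $\mathbb E[\psi\mid V,J]\ge0$. Suppose the last record is sampled, $|V_1|\le2\tau$, and $p/2\le J\le2p$. Then $Y_2/(\sqrt p\,\tau)$ has conditional mean in $[1/(4\sigma),2/\sigma]$ and variance in $[1/2,10]$, so $\mathbb E[\psi\mid V,J]\ge c/\sigma$. By symmetry,

$$
\mathbb E_\mu\psi=-\mathbb E_{\mu'}\psi\ge cq\omega/\sigma . \tag{18}
$$

For the second moment, let $U=\sqrt{1+V_1^2/\tau^2}$. Lemma 1 gives $\mathbb P(U\le t)\le C\omega t$ for all $t>0$. Also,

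$$
\mathbb P(J\le pt^2)\le\sqrt e\,\big(1+1/(pt^2)\big)^{-p/2}\le\sqrt e\,t.
$$

Since $\omega\ge(n+1)^{-1/2}$, Lemma 3 gives $\mathbb P(U\sqrt{J/p}\le t)\le C\ell\omega t$ for $t\ge1$. By (17) and Lemma 3 again, under either dataset,

$$
\mathbb E\psi^2\le\mathbb E\min\big\{1,(U\sqrt{J/p})^{-1}\big\}\le C\ell^2\omega . \tag{19}
$$

Equations (15), (18) and (19) give $\sum_kH^2(\mu_k,\mu_k')\ge c\rho/\ell^2$. By (16) and the first condition on $\delta$, we get $\varepsilon\ge c\ell^{-2}(\rho+\sqrt\rho)$.

For the last term, apply Definition 1 to the event $\{\psi=1\}$ at a step with $\sigma_k=\sigma_*$:

$$
cq\omega/\sigma_*\le(e^\varepsilon-1)C\ell^2\omega+\delta .
$$

The second condition on $\delta$ lets us absorb it into the left side, giving $\varepsilon\ge cq/(\ell^2\sigma_*)$. ∎

*Proof of Corollary 1.* Each term of $\rho$ is at most $q^2\sqrt{p/(\kappa B)}/\sigma_K$, and the terms with $k\ge K/2$ are at least a constant times this value. Thus $\rho=\Theta\big(q^2K^{3/2}\sqrt{p/(\kappa B)}/\sigma_1\big)$. The hypotheses imply $\rho+q/\sigma_K\le C\sqrt\rho$. Apply Theorems 1 and 2. ∎

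*Proof of Theorem 3.* By (15) and (16), it suffices to find a statistic whose two means differ by at least $cq$ and whose second moments are at most $C\sigma^2$.

**(a)** Give the common records gradient $e_1$, and the last record $\pm e_2$. Since $p\le d$, the observer recovers $z$ from $A$ and $Y$. Let $a\in\mathbb R^p$ be the component of the second row of $A$ orthogonal to the first row. Then $|a|^2\sim\chi_{p-1}^2$, and

$$
\psi=\frac{a\cdot z}{p-1}=\frac{V_2|a|^2+\tau\,a\cdot\xi}{p-1}
$$

has mean $\pm q$ and second moment at most $3q+2\sigma^2$.

**(b)** Use the same datasets. The second coordinate of $B\tilde g$ has mean $\pm q$ and second moment $q+\sigma^2$.

**(c)** Give the common records gradient zero, and the last record clipped gradient $\pm e_2/2$. By (17), $Y_2/p$ has mean $\pm q/2$ and second moment at most $q+\sigma^2$.

**(d)** Give the common records gradient $e_1$, and the last record $\pm e_1$. Then $V=ve_1$. Under the first dataset $v=B$. Under the second, $v=B-2$ with probability $q$ and $v=B$ otherwise.

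As $d\to\infty$, we have $(d-1)^{-1}\sum_{j\ge2}Y_j^2\to R^2=|z|^2$ almost surely, while the law of $(Y_1,R)$ does not depend on $d$. Since $H^2$ is lower semicontinuous under weak convergence, it suffices to treat the observation $(Y_1,R)$.

Take $\psi=(R-BY_1/R)/\sqrt p$. By (17), given $v$ and $J$ it is Gaussian, with variance at most $2\sigma^2$ and mean $\sqrt{J/p}\,m_v$, where

$$
m_v=\frac{v^2+\tau^2-Bv}{\sqrt{v^2+\tau^2}} .
$$

Since $\tau^2\le B$ and $B\ge8$, we have $m_B\in[0,1]$ and $m_{B-2}\in[-2,-1/2]$. The two means of $\psi$ therefore differ by at least $cq$, and both second moments are at most $4+2\sigma^2$. ∎
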